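\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{inftheorem}{``Theorem''}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dom}{\mathcal{O}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dG}{d_{\mathcal{G}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Gaussian Priors Can Be Deep:\\ Universality and Its Limits in Nonlinear Inverse Problems}
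\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In direct regression, every centred Gaussian prior is polynomially slower than a deep Gaussian process (DGP) prior on generalised additive functions. We study what becomes of this principle in nonlinear inverse problems. In Darcy's problem it is false. Given any prior on a sufficiently regular H\"older ball which satisfies the usual prior mass condition, we construct a centred Gaussian prior on the log-diffusivity with asymptotically the same posterior. In particular, a Gaussian prior attains the adaptive compositional rates of the DGP prior. The construction adds thin fibres to a Gaussian field, and these make the likelihood perform rejection sampling. We then prove that the principle is restored by stronger losses. If posterior draws must be bounded, no centred Gaussian prior gains anything from additive structure, and nor does a mixture of $\exp(n^{o(1)})$ such priors, up to a factor $n^{o(1)}$. This holds for a general forward map, and the exponent is sharp for the steady-state Schr\"odinger equation. Finally, for smooth parameters in high dimension, no Gaussian prior at all matches the DGP prior when the loss is measured on the diffusivity instead of its logarithm.
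\end{abstract}

\tableofcontents

\section{Introduction}

One of the main theoretical arguments for depth in Bayesian nonparametrics is a separation result. Deep Gaussian processes \cite{DL} adapt to compositional structure in regression \cite{FSH}, as deep neural networks do \cite{SH}. Gaussian processes cannot. Giordano, Ray and Schmidt-Hieber \cite{GRS} proved that, in dimension at least three, \emph{every} centred Gaussian prior is polynomially suboptimal over the generalised additive models
\begin{equation}\label{eq:gam}
\theta(x)=F\big(g_1(x_1)+\dots+g_d(x_d)\big)
\end{equation}
with unknown Lipschitz functions $F,g_1,\dots,g_d$. Agapiou and Wang \cite{AW} proved a similar statement for spatially inhomogeneous Besov balls. Both lower bounds concern direct observations, where conjugacy makes the posterior mean a linear estimator.

Gaussian priors are also the standard choice in inverse problems for partial differential equations \cite{Stuart,MNP,GN,Nickl23}, and there conjugacy is lost. Our main example is \emph{Darcy's problem}. On a smooth domain $\dom\subset\R^d$, let $\G(\theta)$ be the solution $u$ of
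\begin{equation}\label{eq:darcy}
\nabla\cdot(f_\theta\nabla u)=g\ \text{ on }\dom,\qquad u=0\ \text{ on }\partial\dom,\qquad f_\theta=K_{\min}+e^{\theta},
\end{equation}
where $K_{\min}>0$ and the smooth source $g\geq g_{\min}>0$ are known. We refer to $\theta$ as the log-diffusivity. The data $D_n=(Y_i,X_i)_{i=1}^n$ are
\begin{equation}\label{eq:model}
Y_i=\G(\theta)(X_i)+\epsilon_i,
\end{equation}
with $X_i$ uniform on $\dom$ and $\epsilon_i$ standard normal, all independent.

Abraham and Deo \cite{AD} brought deep priors to this setting. They proved that a DGP posterior recovers compositional parameters at rates governed by the intrinsic dimensions. They also proved that rescaled Whittle--Mat\'ern priors can do no better than $n^{-\alpha/(2\alpha+2+d)}$ on $\alpha$-smooth functions of the form \eqref{eq:gam}. They point out that the method of \cite{GRS} is unavailable for a nonlinear forward map, and so their lower bound covers only these particular priors. This leaves open the question behind their comparison: is depth \emph{necessary} in a nonlinear inverse problem, or would a better covariance kernel do as well?

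We show that the answer depends on the loss. The errors $\|\theta-\theta^*\|_{L^2}$ and $\|f_\theta-f_{\theta^*}\|_{L^2}$ are equivalent for bounded parameters, and are used interchangeably in \cite{AD}, yet they lead to opposite answers. Let $\A^\alpha$ denote the compactly supported functions \eqref{eq:gam} whose components lie in the unit ball of $C^\alpha$.

\begin{inftheorem}
Consider Darcy's problem with $d\geq2$ and an integer $\alpha>d/2$.
\begin{enumerate}
\item[(i)] There are centred Gaussian priors whose posteriors contract for $\theta$ in $L^2$, uniformly over $\A^\alpha$, at the dimension-free rate
\[
n^{-\frac{\alpha}{2\alpha+1}\cdot\frac{\alpha-1}{\alpha+1}}.
\]
Moreover, the posterior of \emph{any} prior on a ball of $C^\gamma$, $\gamma>d$, which satisfies the usual prior mass condition is reproduced to within distance $1/n$ by the posterior of a centred Gaussian prior.
\item[(ii)] No centred Gaussian prior whose posterior draws are bounded by $c\log n$ contracts faster than $n^{-\alpha/(2\alpha+2+d)}$ uniformly over $\A^\alpha$.
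\item[(iii)] If $d\geq12$ and $\alpha\geq3d$, no Gaussian prior of any kind contracts for $f_\theta$ in $L^2$ faster than $n^{-\alpha/(2\alpha+6)}$ uniformly over $\A^\alpha$. This is polynomially slower than the DGP prior.
\end{enumerate}
\end{inftheorem}

The precise statements are Theorem \ref{thm:universal}, Corollary \ref{cor:entropy} and Theorems \ref{thm:bounded} and \ref{thm:f}. Part (i) is the main result. It says that in Darcy's problem Gaussianity places no restriction on the asymptotic posterior. Parts (ii) and (iii) identify the price. They also extend the lower bound of \cite{AD} from one family of kernels to all of them.

The mechanism in (i) is physical. A set of arbitrarily small volume can short-circuit the medium. We place thin fibres in $\dom$ and cut each one into segments, on which $\theta$ is a large multiple of a linear function of the Gaussian variables. A fibre conducts when all of its segments do, and the medium is short-circuited when some family of fibres conducts. In this way a Gaussian field evaluates an arbitrary Boolean formula in half-spaces. The data rule out a short circuit, so Bayes' formula conditions the prior on an event of our choice.

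That fibres of vanishing volume can have macroscopic effects is well known in homogenisation theory \cite{BB,CES}, and realising formulae by series--parallel circuits goes back to Shannon \cite{Shannon}. Our conclusion is related in spirit to the brittleness results of Owhadi, Scovel and Sullivan \cite{OSS}, who perturb priors within neighbourhoods of general probability measures. Here the perturbed prior has to remain Gaussian, and has to work uniformly over the unknown truth. For the lower bounds we use the comparison of prior masses from \cite{Castillo} and a packing argument in the style of \cite{KL}.

Section \ref{sec:setting} describes the model. Section \ref{sec:prior} constructs the Gaussian prior, and Section \ref{sec:rates} states the universality theorem and the resulting rates. The lower bounds are in Section \ref{sec:lower}, and Section \ref{sec:disc} discusses the scope of the results. The statistical proofs are in Appendix \ref{app:proofs} and the PDE estimates are in Appendix \ref{app:pde}.

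\section{Setting}\label{sec:setting}

\subsection{Notation}

Let $d\geq2$, and let $\dom\subset\R^d$ be a bounded domain with smooth boundary. For convenience we take its volume $|\dom|$ to be one. We fix a compact set $\K\subset\dom$ with the origin in its interior. Function spaces are over $\dom$ unless stated otherwise. We write $\|\cdot\|_p$ for the $L^p$-norm, $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product, and $B_X(R)$ for the closed ball of radius $R$ in $X$. The covering number $\mathcal N(S,\rho,\eps)$ is the least number of $\rho$-balls of radius $\eps$, with centres in $S$, which cover $S$.

A \emph{prior} is a Borel probability measure on $C(\bar\dom)$. As in \cite{AD,GRS}, priors may depend on $n$. Constants, including those implicit in $\lesssim$ and $\simeq$, never depend on $n$.

\subsection{A General Nonlinear Inverse Problem}

Let $\G:C(\bar\dom)\to C(\bar\dom)$ be a measurable map. Denote by $P_\theta$ and $E_\theta$ the law of $D_n$ in \eqref{eq:model} and the associated expectation. The posterior of a prior $\Pi$ is
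\[
\ud\Pi(\theta\mid D_n)\propto e^{\ell_n(\theta)}\ud\Pi(\theta),\qquad \ell_n(\theta)=-\tfrac12\sum_{i=1}^n\big[Y_i-\G(\theta)(X_i)\big]^2 .
\]
The prediction distance is $\dG(\theta,\theta')=\|\G(\theta)-\G(\theta')\|_2$. A sequence $\Pi_n$ \emph{contracts at rate $r_n$ over $\Theta^*$} in a distance $\rho$ if, for some constant $C$,
\[
\sup_{\theta^*\in\Theta^*}E_{\theta^*}\Pi_n\big(\rho(\theta,\theta^*)>Cr_n\mid D_n\big)\to0 .
\]
It satisfies the \emph{prior mass condition over $\Theta^*$} if there are $\eps_n\to0$ with $n\eps_n^2\to\infty$ such that, for all large $n$,
\begin{equation}\label{eq:pm}
\inf_{\theta^*\in\Theta^*}\Pi_n\big(\dG(\theta,\theta^*)\leq\eps_n\big)\geq e^{-n\eps_n^2}.
\end{equation}
No speed of convergence is required of $\eps_n$. We use two conditions on the forward map.

\begin{condition}[Boundedness]\label{cond:bdd}
There is $U<\infty$ with $\|\G(\theta)\|_\infty\leq U$ for all $\theta\in C(\bar\dom)$.
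\end{condition}

\begin{condition}[Smoothing at the Origin]\label{cond:smooth}
There are $\kappa\in\mathbb N$, $\mu\in(0,1]$ and $L>0$ such that, for all $\theta\in C(\bar\dom)$,
\[
\dG(\theta,0)\leq L\|\theta\|_{(H^\kappa)^*}+Le^{L\|\theta\|_\infty}\|\theta\|_2^{1+\mu}.
\]
\end{condition}

Condition \ref{cond:smooth} involves no derivatives of $\theta$. This is needed because an arbitrary Gaussian prior need not have regular draws.

\subsection{Examples}

In \emph{Darcy's problem}, $\G(\theta)\in H^1_0$ is the weak solution of \eqref{eq:darcy}. In the \emph{Schr\"odinger problem}, $\G(\theta)$ solves $\frac12\Delta u-e^\theta u=0$ on $\dom$ with known, smooth and positive boundary values. The next lemma is proved in Appendix \ref{app:pde}.

\begin{lemma}\label{lem:examples}
Both examples satisfy Condition \ref{cond:bdd}. They satisfy Condition \ref{cond:smooth} for every $0<\mu<\min(1,2\kappa/d)$, with $\kappa=1$ for Darcy's problem and $\kappa=2$ for the Schr\"odinger problem.
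\end{lemma}

We also quote a stability estimate for Darcy's problem \cite[Lemma 2.5]{AD}. If $\gamma\geq2$ is an integer and $\theta,\theta'\in B_{C^\gamma}(K)$ are supported in $\K$, then
\begin{equation}\label{eq:stab}
\|\theta-\theta'\|_2\leq C\,\dG(\theta,\theta')^{\frac{\gamma-1}{\gamma+1}},
\end{equation}
where $C$ does not depend on $\theta,\theta'$.

\subsection{Generalised Additive Models}

Fix a compact interval $I$ with $\dom\subset I^d$. For an integer $\alpha\geq2$, let $\A^\alpha$ consist of the functions \eqref{eq:gam} on $\dom$ which are supported in $\K$ and have $\|F\|_{C^\alpha(\R)}\leq1$ and $\|g_i\|_{C^\alpha(I)}\leq1$. This class is bounded in $C^\alpha$. Covering each component separately gives
\begin{equation}\label{eq:entropy}
\log\mathcal N(\A^\alpha,\|\cdot\|_\infty,\eps)\lesssim\eps^{-1/\alpha}.
\end{equation}

The DGP prior of \cite{AD} has a regularity parameter $\beta$. Suppose that $\alpha\geq3$, take $\beta=\alpha-1$, and let the maximal smoothness in that prior be large. Up to logarithmic factors, Corollary 4.3 of \cite{AD} then gives the following $L^2$-rates over $\A^\alpha$:
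\begin{equation}\label{eq:dgprates}
n^{-\frac{\alpha-2}{2\alpha+1}}\ \text{ (Darcy)},\qquad n^{-\frac{\alpha(\alpha-1)}{(2\alpha+1)(\alpha+1)}}\ \text{ (Schr\"odinger)}.
\end{equation}
Draws from that prior are uniformly bounded, so the first rate also holds for $f_\theta$.

\section{A Gaussian Prior with Switches}\label{sec:prior}

In this section and the next, $\G$ is the forward map of Darcy's problem. Write $x=(x_1,y)$ with $y\in\R^{d-1}$. Fix any open cube $P\subset\R^{d-1}$ for which the tube
\[
\T=\dom\cap(\R\times P)
\]
is non-empty. The whole construction takes place in $\T$. We may choose $\T$ to have arbitrarily small volume and to be disjoint from $\K$, by taking $P$ small and near the height $\sup_{x\in\dom}x_d$.

\subsection{Switches}

Let $\lambda_{ij}$, for $1\leq i\leq m$ and $1\leq j\leq k$, be linear forms on $\R^J$, and let
\begin{equation}\label{eq:dnf}
\mathcal R=\bigcup_{i=1}^m\bigcap_{j=1}^k\{z:\lambda_{ij}(z)>0\}.
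\end{equation}
Let $\delta^{-1}\geq3m$ be an integer. Divide $P$ into cubic cells whose side $\rho$ is $\delta^d$ times the side of $P$, and put $w=\delta\rho$. In every cell choose $m$ disjoint open cubes of side $3w$, labelled $1,\dots,m$. For $r=1,2,3$, let $P_i^r$ be the union, over all cells, of the open cubes of side $rw$ concentric with the cubes labelled $i$. Then $|P_i^3|\lesssim\delta^{d-1}$.

Choose $\chi_i\in C_c^\infty(P_i^2)$ with $0\leq\chi_i\leq1$ and $\chi_i=1$ on $P_i^1$. Choose smooth, non-negative, $1$-periodic functions $\pi_1,\dots,\pi_k$ which sum to one and do not depend on $\delta$, such that $\pi_j=1$ on a non-degenerate closed interval $I_j\subset(0,1)$. Define
\begin{equation}\label{eq:wire}
(W_\delta z)(x)=(\log\delta)^2\sum_{i,j}\lambda_{ij}(z)\,\chi_i(y)\,\pi_j(x_1/w).
\end{equation}
This function is smooth in $x$ and \emph{linear} in $z$. It vanishes outside a subset of $\T$ of volume $O(\delta^{d-1})$ which does not depend on $z$. Hence $\|W_\delta z\|_2\to0$ as $\delta\to0$. The index $i$ labels a family of fibres, and the index $j$ labels segments which repeat periodically along each fibre.

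\begin{proposition}[Switching]\label{prop:switch}
For every $\theta\in C(\bar\dom)$ and $z\in\R^J$, as $\delta\to0$,
\[
\dG(\theta+W_\delta z,\theta)\to0\ \text{ if }z\notin\mathcal R,\qquad
\|\G(\theta+W_\delta z)\|_{L^2(\T)}\to0\ \text{ if }z\in\mathcal R .
\]
\end{proposition}

\subsection{Rejection Sampling}

Let $\xi=(\xi_j)_{j\geq0}$ be independent standard normal variables, with joint law $\mathbb P$. Sets of the form \eqref{eq:dnf} are cones. Nevertheless, because the sequence $\xi$ is infinite, they approximate every event.

\begin{proposition}\label{prop:reject}
Let $Z$ be a measurable function of $\xi$ with values in $C(\bar\dom)$, let $A\in\sigma(\xi)$, and let $\eps>0$. There is a finite sum $W=\sum_j\xi_jw_j$, with deterministic smooth functions $w_j$ vanishing outside a common subset of $\T$ of volume at most $\eps$, such that with probability at least $1-\eps$
\begin{equation}\label{eq:good}
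\|W\|_2+\ind_A\,\dG(Z+W,Z)+\ind_{A^c}\|\G(Z+W)\|_{L^2(\T)}\leq\eps .
\end{equation}
\end{proposition}

\subsection{Construction of the Prior}

Let $\Gamma_n^0$ be a centred Gaussian prior. Let $\bar\Pi_n$ be any prior satisfying
\begin{equation}\label{eq:dom}
\bar\Pi_n\leq e^{\varphi_n}\Gamma_n^0\quad\text{as measures, where }\varphi_n=o(n).
\end{equation}
Realise $Z\sim\Gamma_n^0$ by a Karhunen--Lo\`eve series in $(\xi_j)_{j\geq1}$. With $\Phi$ the standard normal distribution function, define the acceptance event
\[
A=\Big\{\Phi(\xi_0)\leq e^{-\varphi_n}\frac{\ud\bar\Pi_n}{\ud\Gamma_n^0}(Z)\Big\}.
\]
Then $\mathbb P(A)=e^{-\varphi_n}$, and the law of $Z$ given $A$ is $\bar\Pi_n$. Take $W$ from Proposition \ref{prop:reject} with $\eps=e^{-n}$, and set
\begin{equation}\label{eq:prior}
\Gamma_n=\text{the law of }Z+W.
\end{equation}
Both terms are linear in $\xi$, so $\Gamma_n$ is a centred Gaussian prior.

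A prior of interest need not satisfy \eqref{eq:dom}, but a slightly blurred version of it will.

\begin{lemma}\label{lem:base}
Let $\gamma,K>0$ and $0<\tau<\gamma/d$. There are centred Gaussian priors $\Gamma_n^0$ with smooth draws, and numbers $\varphi_n=o(n)$, such that
\begin{equation}\label{eq:smallball}
\Gamma_n^0\big(\|Z-\theta\|_\infty\leq n^{-\tau}\big)\geq e^{-\varphi_n}\qquad\text{for all }\theta\in B_{C^\gamma}(K).
\end{equation}
\end{lemma}

Consequently, for any prior $\Pi_n$ concentrated on $B_{C^\gamma}(K)$, the prior
\begin{equation}\label{eq:blur}
\bar\Pi_n=\int\Gamma_n^0\big(\,\cdot\mid\|Z-\theta\|_\infty\leq n^{-\tau}\big)\ud\Pi_n(\theta)
\end{equation}
satisfies \eqref{eq:dom}.

\section{Universality and Contraction Rates}\label{sec:rates}

We compare posteriors using the distance
\[
\varrho(\theta,\theta')=\|\theta-\theta'\|_{L^2(\dom)}+\|\theta-\theta'\|_{L^\infty(\dom\setminus\T)}+\dG(\theta,\theta').
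\]
We say that two sequences of priors have \emph{$\eta_n$-equivalent posteriors over $\Theta^*$} if there are statistics $\Delta_n\in[0,1]$, with $\sup_{\theta^*\in\Theta^*}E_{\theta^*}\Delta_n\to0$, which have the following property. For each value of $D_n$, the two posteriors have a coupling under which $\varrho\leq\eta_n$ with probability at least $1-\Delta_n$.

\begin{theorem}\label{thm:change}
Let $\Theta^*$ be bounded in $C^1$. Suppose that $\bar\Pi_n$ satisfies \eqref{eq:dom} and the prior mass condition over $\Theta^*$. Then $\bar\Pi_n$ and the Gaussian priors $\Gamma_n$ of \eqref{eq:prior} have $e^{-n}$-equivalent posteriors over $\Theta^*$.
\end{theorem}

Combining this with \eqref{eq:blur} gives our main result.

\begin{theorem}[Universality]\label{thm:universal}
Let $\gamma>d$ and $K>0$, and let $\Pi_n$ be any priors concentrated on $B_{C^\gamma}(K)$. There are centred Gaussian priors $\Gamma_n$ with smooth draws which have the following property. If $\Theta^*$ is bounded in $C^1$ and $\Pi_n$ satisfies the prior mass condition over $\Theta^*$, then $\Pi_n$ and $\Gamma_n$ have $n^{-1}$-equivalent posteriors over $\Theta^*$.
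\end{theorem}

The priors $\Gamma_n$ do not depend on $\Theta^*$, so they inherit any adaptivity of $\Pi_n$. The distance $1/n$ is far below the statistical error, so the conclusion concerns the shape of the posterior as well as its rate. The prior law of $\theta$ on $\dom\setminus\T$ does not even depend on $\Pi_n$. All the structure of $\Pi_n$ is stored in covariances with a set of volume at most $e^{-n}$.

\begin{corollary}[DGP rates]\label{cor:dgp}
Let $\Pi_n$ be the DGP prior of \cite{AD}, with an integer $\beta>d$ and a fixed upper bound on the depth. There is a single sequence of centred Gaussian priors which attains all the contraction rates for $\G(\theta)$ and $\theta$ proved for $\Pi_n$ in \cite[Theorems 4.1 and 4.2]{AD}. That is, for each admissible compositional class with layer smoothnesses $\alpha_i$ and intrinsic dimensions $t_i$, it contracts up to logarithmic factors at the rates
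\[
\eps_n=\max_i n^{-\frac{\alpha_i}{2\alpha_i+t_i}}\ \text{ in }\dG,\qquad \eps_n^{\frac{\beta-1}{\beta+1}}\ \text{ in }L^2 .
\]
\end{corollary}

If we ask only for rates, less smoothness is needed, and the class can be arbitrary.

\begin{corollary}[Entropy rates]\label{cor:entropy}
Let $\gamma>d/2$ and $\Theta^*\subset B_{C^\gamma}(K)$. Suppose that $\eps_n\to0$, $n\eps_n^2\to\infty$ and $\log\mathcal N(\Theta^*,\dG,\eps_n)\leq n\eps_n^2$. Then there are centred Gaussian priors which contract at rate $\eps_n$ in $\dG$ over $\Theta^*$.

If also $\gamma$ is an integer and the elements of $\Theta^*$ are supported in $\K$, these priors contract at rate $\eps_n^{(\gamma-1)/(\gamma+1)}$ for $\theta$ in $L^2(\dom)$ and for $f_\theta$ in $L^2(\dom\setminus\T)$. In particular, over $\A^\alpha$ with $\alpha>d/2$, they attain the rates
\begin{equation}\label{eq:gamrates}
n^{-\frac{\alpha}{2\alpha+1}}\ \text{ in }\dG,\qquad n^{-\frac{\alpha(\alpha-1)}{(2\alpha+1)(\alpha+1)}}\ \text{ in }L^2 .
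\end{equation}
\end{corollary}

The balance $\log\mathcal N(\Theta^*,\dG,\eps_n)\simeq n\eps_n^2$ determines the minimax prediction rate under mild regularity of the entropy \cite{YB}. So for Darcy's problem, Gaussian priors are minimax optimal in prediction risk over all such classes.

\begin{remark}[Repairing the Whittle--Mat\'ern prior]
Let $\alpha>d$. To obtain \eqref{eq:gamrates} we may take $\Gamma_n^0$ to be the rescaled Whittle--Mat\'ern prior of smoothness $\alpha$ from \cite[Section 5]{AD}, with its cutoff equal to one on $\K$. Indeed, the Cameron--Martin inequality and the small ball bound of \cite{LL} give \eqref{eq:smallball} for all $\theta\in\A^\alpha$, with $\tau=1/2$ and $\varphi_n\lesssim n^{d/(2\alpha+2+d)}+n^{d/(2\alpha-d)}=o(n)$. The proof uses nothing else about $\Gamma_n^0$. Thus the very prior shown to be slow in \cite{AD} attains a dimension-free rate after a Gaussian modification on a negligible set outside $\K$.
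\end{remark}

\section{Sub-Optimality of Gaussian Priors under Stronger Losses}\label{sec:lower}

Draws from $\Gamma_n$ are very large on the fibres. The first result of this section shows that large values cannot be avoided. It holds for a general forward map, and it covers mixtures.

\begin{theorem}\label{thm:bounded}
Assume Conditions \ref{cond:bdd} and \ref{cond:smooth}, and let $\alpha>\kappa/\mu$ be an integer. There are $c,C,n_0>0$, depending only on $\G,\K,I$ and $\alpha$, such that the following holds for all $n\geq n_0$ and $m\geq1$. For every mixture $\Pi$ of $m$ centred Gaussian priors there is $\theta^*\in\A^\alpha$ with
\[
E_{\theta^*}\Pi\Big(\|\theta-\theta^*\|_2\leq\frac{c\,n^{-\frac{\alpha}{2\alpha+2\kappa+d}}}{(\log em)^{\alpha^2}},\ \ \|\theta\|_\infty\leq c\log n\ \Big|\ D_n\Big)\leq Cn^{-\frac{d}{2\alpha+2\kappa+d}} .
\]
\end{theorem}

By Lemma \ref{lem:examples}, the theorem applies to both examples for every integer $\alpha>\max(\kappa,d/2)$. In Darcy's problem its exponent is the one obtained in \cite[Theorem 5.1]{AD} for Whittle--Mat\'ern priors.

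In the Schr\"odinger problem the exponent is $\alpha/(2\alpha+4+d)$. This is the minimax exponent for a full H\"older ball \cite{Nickl20}. For large enough $\alpha$ it is attained by a Gaussian prior with bounded posterior draws \cite[Exercises 2.4.1 and 2.4.3]{Nickl23}, and adaptive versions are given in \cite{GS}. The bound is therefore sharp there, and additive structure is of no help to such priors.

Comparison with \eqref{eq:dgprates} shows that the DGP prior is polynomially faster when $(d-3)\alpha>2d+4$ in Darcy's problem, and when $(d-1)\alpha>d+5$ in the Schr\"odinger problem. The second range includes $d=2$ and $d=3$ for large $\alpha$.

\begin{remark}[Hierarchical priors]
The exponent is unchanged when $\log m=n^{o(1)}$. This covers any fixed number of hyperparameters on grids of polynomial size, such as smoothness, truncation level, length scales or a rotation of the inputs. To improve the exponent with bounded posterior draws, a hierarchical Gaussian prior needs polynomially many bits in its hidden layer.
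\end{remark}

The second result removes the boundedness requirement and allows any mean. The loss is now the one on the diffusivity, as in the informal theorem of \cite{AD}.

\begin{theorem}\label{thm:f}
Consider Darcy's problem with $d\geq4$ and an integer $\alpha>d$, and put
\[
s=\min\Big(\frac d2,\frac{8\alpha}{3d}\Big).
\]
There are $c,C,n_0>0$ such that, for all $n\geq n_0$ and every Gaussian prior $\Gamma$, there is $\theta^*\in\A^\alpha$ with
\[
E_{\theta^*}\Gamma\big(\|f_\theta-f_{\theta^*}\|_2\leq c\,n^{-\frac{\alpha}{2\alpha+s}}\mid D_n\big)\leq Cn^{-\frac{s}{2\alpha+s}} .
\]
\end{theorem}

If $d\geq12$ and $\alpha\geq3d$, then $s\geq6$ and $\alpha/(2\alpha+6)<(\alpha-2)/(2\alpha+1)$. In this range every Gaussian prior is polynomially slower than the DGP prior for $f_\theta$, while some Gaussian prior is at least as fast for $\theta$.

\section{Further Discussion}\label{sec:disc}

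\subsection{Where the Depth Comes From}

The prior \eqref{eq:prior} is linear in $\xi$, and all of its nonlinear computation is done by the PDE. Segments in series give conjunctions and fibres in parallel give disjunctions, so the forward map supplies the hidden layers. It follows that a lower bound for all Gaussian priors in a nonlinear model must use some property of the forward map away from regular parameters, or else restrict the posterior draws. Lipschitz and stability estimates on H\"older balls cannot suffice.

The exponential link is used only to make $\|W\|_2$ small. For any continuous increasing bijection $\Psi:\R\to(K_{\min},\infty)$, the proof of Proposition \ref{prop:switch} applies with $(\log\delta)^2$ replaced by $\Psi^{-1}(\delta^{-d})^2$. For smooth links of this kind, Theorems \ref{thm:change} and \ref{thm:universal} therefore remain true without the first term of $\varrho$.

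\subsection{Limitations}

The priors $\Gamma_n$ prove an existence statement and are not a practical proposal. They depend on $n$, and we give no useful bound on the number of fibres or on their contrast. For the Gaussian priors used in practice, Section \ref{sec:lower} supports the case for depth made in \cite{AD}.

We do not know the smallest amplitude of posterior draws that permits universality. Theorem \ref{thm:bounded} shows only that it exceeds $c\log n$. We do not claim that the exponent in Theorem \ref{thm:f}, or the one in Theorem \ref{thm:bounded} for Darcy's problem, is sharp. Finally, the switches rely on the divergence structure of \eqref{eq:darcy}, and we leave open whether universality holds in the Schr\"odinger problem.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}

Write $\Lambda_n(\theta)=e^{\ell_n(\theta)-\ell_n(\theta^*)}$ for the likelihood ratio. The following lemma is standard; compare \cite[Lemma 1]{Castillo}.

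\begin{lemma}\label{lem:evidence}
Assume Condition \ref{cond:bdd}. Let $\Pi$ be a prior, let $\eps>0$, and put $p=\Pi(\dG(\theta,\theta^*)\leq\eps)$. With $P_{\theta^*}$-probability at least $1-C/(n\eps^2)$, we have $\int\Lambda_n\ud\Pi\geq pe^{-n\eps^2}$. Consequently, if $\Pi(S)\leq pe^{-2n\eps^2}$, then $E_{\theta^*}\Pi(S\mid D_n)\leq C'/(n\eps^2)$. The constants depend only on $U$.
\end{lemma}

\begin{proof}
We may assume that $p>0$. The log-likelihood ratio of one observation has mean $-\dG^2/2$ and second moment at most $(U^2+1)\dG^2$, where $\dG=\dG(\theta,\theta^*)$. Let $\Pi'$ be $\Pi$ conditioned on $\dG\leq\eps$. By Jensen's inequality, $\log\int\Lambda_n\ud\Pi'\geq\int\log\Lambda_n\ud\Pi'$. The right-hand side has mean at least $-n\eps^2/2$ and variance at most $(U^2+1)n\eps^2$, so Chebyshev's inequality gives the first claim. The second follows because $E_{\theta^*}\int_S\Lambda_n\ud\Pi=\Pi(S)$.
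\end{proof}

\subsection{Proofs for Section \ref{sec:prior}}

Proposition \ref{prop:switch} is proved in Appendix \ref{app:switch}.

\begin{proof}[Proof of Proposition \ref{prop:reject}]
Let $\mathcal H$ be the algebra generated by the events $\{\lambda(\xi)>0\}$, where $\lambda$ is a non-zero linear form in finitely many coordinates. We claim that $\mathcal H$ generates $\sigma(\xi)$ up to null sets. The sign of $\xi_0$ is measurable with respect to $\sigma(\mathcal H)$. So is each ratio $\xi_j/|\xi_0|$, because almost surely
\[
\{\xi_j>q|\xi_0|\}=\{\xi_0>0,\ \xi_j-q\xi_0>0\}\cup\{-\xi_0>0,\ \xi_j+q\xi_0>0\}.
\]
By the strong law of large numbers, $\xi_0^{-2}=\lim_{J\to\infty}J^{-1}\sum_{j=1}^J(\xi_j/\xi_0)^2$ almost surely. This proves the claim.

Hence $A^c$ differs from some event in $\mathcal H$ by a set of probability at most $\eps/2$. The complement of $\{\lambda>0\}$ is almost surely $\{-\lambda>0\}$. That event is therefore almost surely of the form $\{z\in\mathcal R\}$, with $z=(\xi_0,\dots,\xi_{J-1})$ and $\mathcal R$ as in \eqref{eq:dnf}. Here we repeat forms, if necessary, to give all the intersections the same length.

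By Proposition \ref{prop:switch}, almost surely
\[
\|W_\delta z\|_2+\ind_{\{z\notin\mathcal R\}}\dG(Z+W_\delta z,Z)+\ind_{\{z\in\mathcal R\}}\|\G(Z+W_\delta z)\|_{L^2(\T)}\to0
\]
as $\delta\to0$. The convergence also holds in probability, so we may take $W=W_\delta z$ with $\delta$ small.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:base}]
Extend the elements of $B_{C^\gamma}(K)$ to periodic functions on a large cube, with uniformly bounded $C^\gamma$-norms. By Jackson's theorem, each lies within uniform distance $n^{-\tau}/2$ of a trigonometric polynomial $\sum_{j\leq J}c_je_j$. Here $J\simeq n^{\tau d/\gamma}$, the $e_j$ are fixed sines and cosines, and the $c_j$ are uniformly bounded. Let $Z=\sum_{j\leq J}\xi_je_j$. The event that $|\xi_j-c_j|\leq n^{-\tau}/(2J)$ for all $j$ implies $\|Z-\theta\|_\infty\leq n^{-\tau}$, and it has probability at least $(cn^{-\tau}/J)^J$. So we may take $\varphi_n\simeq n^{\tau d/\gamma}\log n=o(n)$.
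\end{proof}

\subsection{Proofs for Section \ref{sec:rates}}

\begin{proof}[Proof of Theorem \ref{thm:change}]
Let $G$ be the event \eqref{eq:good}, so that $\mathbb P(G^c)\leq e^{-n}$. On the space of sequences $\xi$, consider the measures
\[
\ud\nu=\Lambda_n(Z+W)\ud\mathbb P,\qquad \ud\nu^0=\ind_A\Lambda_n(Z)\ud\mathbb P,
\]
and let $\mathbb Q,\mathbb Q^0$ be their normalisations. The law of $Z+W$ under $\mathbb Q$ is $\Gamma_n(\cdot\mid D_n)$, and the law of $Z$ under $\mathbb Q^0$ is $\bar\Pi_n(\cdot\mid D_n)$. On $A\cap G$ we have $\varrho(Z+W,Z)\leq e^{-n}$, since $W$ vanishes outside $\T$.

Couple $\mathbb Q$ and $\mathbb Q^0$ maximally. Writing $\|\cdot\|$ for the total variation norm, it suffices to show that
\begin{equation}\label{eq:tv}
\|\mathbb Q-\mathbb Q^0\|+\mathbb Q^0(G^c)\leq\frac{2\|\nu-\nu^0\|+\nu^0(G^c)}{\|\nu^0\|}
\end{equation}
tends to zero in $P_{\theta^*}$-probability, uniformly over $\Theta^*$.

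\emph{The denominator.} By \eqref{eq:pm} and Lemma \ref{lem:evidence}, with probability tending to one uniformly over $\Theta^*$,
\[
\|\nu^0\|=e^{-\varphi_n}\int\Lambda_n\ud\bar\Pi_n\geq e^{-\varphi_n-2n\eps_n^2}=e^{-o(n)}.
\]

\emph{A test for short circuits.} By Lemma \ref{lem:basic}(c), there is $b>0$ with $\int_\T\G(\theta^*)\leq-3b$ for all $\theta^*\in\Theta^*$. Let
\[
\phi_n=\ind\Big\{\frac1n\sum_{i=1}^nY_i\ind_\T(X_i)>-2b\Big\}.
\]
Under $P_\theta$, the summands have mean $\int_\T\G(\theta)$, and they are sub-Gaussian with a constant depending only on $U$. So there is $c>0$ such that $E_{\theta^*}\phi_n\leq e^{-cn}$, and such that $E_\theta(1-\phi_n)\leq e^{-cn}$ whenever $\|\G(\theta)\|_{L^2(\T)}\leq b$.

\emph{The numerator.} By Fubini's theorem,
\[
E_{\theta^*}\big[(1-\phi_n)\|\nu-\nu^0\|\big]=\int E_{\theta^*}\big[(1-\phi_n)\,|\Lambda_n(Z+W)-\ind_A\Lambda_n(Z)|\big]\ud\mathbb P .
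\]
We bound the integrand in three cases.
\begin{itemize}
\item On $A\cap G$ it is at most $\|P_{Z+W}-P_Z\|\leq\sqrt n\,\dG(Z+W,Z)\leq\sqrt n\,e^{-n}$, by Pinsker's inequality.
\item On $A^c\cap G$ it equals $E_{Z+W}(1-\phi_n)$, which is at most $e^{-cn}$ once $e^{-n}\leq b$.
\item On $G^c$ it is at most $2$.
\end{itemize}
In addition, $E_{\theta^*}\nu^0(G^c)\leq e^{-n}$. By Markov's inequality there is $c'>0$ such that the numerator in \eqref{eq:tv} is at most $e^{-c'n}$, with probability tending to one uniformly over $\Theta^*$. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Choose $1<\tau<\gamma/d$. Define $\bar\Pi_n$ by \eqref{eq:blur} and $\Gamma_n$ by \eqref{eq:prior}. Let $\Upsilon$ be the joint law of $(\theta,\theta')$, where $\theta\sim\Pi_n$ and $\theta'$ is drawn from $\Gamma_n^0$ conditioned on $\|\theta'-\theta\|_\infty\leq n^{-\tau}$. The marginals of $\Upsilon$ are $\Pi_n$ and $\bar\Pi_n$. By Lemma \ref{lem:basic}(b), $\Upsilon$-almost surely
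\[
\|\G(\theta)-\G(\theta')\|_\infty+\varrho(\theta,\theta')\leq Cn^{-\tau}.
\]
In particular $\bar\Pi_n$ satisfies \eqref{eq:pm} with $\eps_n+Cn^{-\tau}$ in place of $\eps_n$, so Theorem \ref{thm:change} applies to it. Moreover,
\[
|\ell_n(\theta)-\ell_n(\theta')|\leq R_n:=Cn^{-\tau}\sum_{i=1}^n(|Y_i|+U),\qquad E_{\theta^*}R_n\lesssim n^{1-\tau}\to0 .
\]

Let $\Upsilon_1$ and $\Upsilon_2$ be the probability measures proportional to $e^{\ell_n(\theta)}\ud\Upsilon$ and $e^{\ell_n(\theta')}\ud\Upsilon$. Their density ratio lies in $[e^{-2R_n},e^{2R_n}]$, so they can be coupled to agree with probability at least $1-2R_n$. The first marginal of $\Upsilon_1$ is $\Pi_n(\cdot\mid D_n)$, and the second marginal of $\Upsilon_2$ is $\bar\Pi_n(\cdot\mid D_n)$. Hence $\Pi_n$ and $\bar\Pi_n$ have $Cn^{-\tau}$-equivalent posteriors. Glue this coupling to the one from Theorem \ref{thm:change}, and note that $Cn^{-\tau}+e^{-n}\leq n^{-1}$ for large $n$.
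\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dgp}]
The components of a DGP draw lie in a fixed ball of $C^\beta$. Since the depth and width are bounded, the chain rule shows that $\Pi_n$ is concentrated on a fixed ball of $C^\beta$. The compositional classes of \cite{AD} are bounded in $C^1$, and \eqref{eq:pm} is verified over each of them in \cite[Appendix A.1.2]{AD}. The rates for $\Pi_n$ are given by Theorems 4.1 and 4.2 of \cite{AD} and the comment on bounded depth which follows them. They are slower than $1/n$, so Theorem \ref{thm:universal} transfers them to $\Gamma_n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:entropy}]
Let $\Pi_n$ be uniform on a minimal $\eps_n$-net of $\Theta^*$ for $\dG$. Define $\bar\Pi_n$ by \eqref{eq:blur} with $\tau=1/2<\gamma/d$. Each draw from $\bar\Pi_n$ is within uniform distance $n^{-1/2}$ of a net point. By Lemma \ref{lem:basic}(b), it is within $\dG$-distance $Cn^{-1/2}\leq\eps_n$ of that point for large $n$.

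Therefore $\bar\Pi_n(\dG(\theta,\theta^*)\leq2\eps_n)\geq e^{-n\eps_n^2}$ for all $\theta^*\in\Theta^*$, and $\bar\Pi_n$ is concentrated on at most $e^{n\eps_n^2}$ balls of $\dG$-radius $\eps_n$. For a bounded forward map, these prior mass and entropy bounds imply contraction at rate $\eps_n$ in $\dG$ \cite[Proposition 1.3.1 and Theorem 1.3.2]{Nickl23}. The constants do not depend on $\theta^*$.

If a draw satisfies $\dG(\theta,\theta^*)\lesssim\eps_n$, then so does its net point. Applying \eqref{eq:stab} to the net point gives the $L^2$-rate for $\bar\Pi_n$. Theorem \ref{thm:change} transfers both rates to $\Gamma_n$. It also shows that, with high probability, posterior draws under $\Gamma_n$ are uniformly bounded on $\dom\setminus\T$. This gives the rate for $f_\theta$ there. Finally, \eqref{eq:gamrates} follows from \eqref{eq:entropy} and Lemma \ref{lem:basic}(b).
\end{proof}

\subsection{A Family of Additive Functions}

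Both lower bounds use perturbations of a radial wave. Choose $\sigma>0$ such that $\{|x|^2\leq7d\sigma^2\}\subset\K$, and put $c_R=(\sigma/2)^d\leq1$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $[d\sigma^2/2,5d\sigma^2]$ and supported in $[d\sigma^2/4,6d\sigma^2]$. Let $\psi\in C_c^\infty((0,1))$ satisfy $\psi(t)=4\pi t$ on $[1/4,3/4]$.

Given integers $Q,B\geq1$, set
\[
N=C_0QB^\alpha,\qquad a=c_0N^{-\alpha},
\]
where $C_0\geq1$ is a large constant and $c_0\leq1$ is a small one. For $\omega\in\{1,\dots,Q\}^{d\times B}$ define
\[
\Psi_\omega(x)=|x|^2+\frac1N\sum_{i=1}^d\sum_{b=1}^B\omega_{ib}\,\psi\Big(\frac{B(x_i-\sigma)}{\sigma}-b+1\Big),\qquad
\theta_\omega=a\,\chi(\Psi_\omega)\cos(N\Psi_\omega).
\]
For $\mathbf b\in\{1,\dots,B\}^d$, let $R_{\mathbf b}$ be the cube on which $B(x_i-\sigma)/\sigma-b_i+1\in[1/4,3/4]$ for every $i$. These $B^d$ cubes are disjoint. They have side $l=\sigma/(2B)$ and total volume $c_R$.

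\begin{lemma}\label{lem:family}
The constants $C_0,c_0$ can be chosen independently of $Q$ and $B$ so that the following hold.
\begin{enumerate}
\item[(a)] We have $\theta_\omega\in\A^\alpha$ and $\|\theta_\omega\|_\infty\leq a$. For integers $\kappa\leq\alpha-1$, we have $\|\theta_\omega\|_{(H^\kappa)^*}\lesssim aN^{-\kappa}$.
\item[(b)] The restriction of $\theta_\omega$ to $R_{\mathbf b}$ depends only on $k=(\omega_{1b_1},\dots,\omega_{db_d})$. Denoting it by $\vartheta_k$, we have, for all $h\in L^2(R_{\mathbf b})$,
\[
\int_{R_{\mathbf b}}\vartheta_k^2\geq\frac{a^2|R_{\mathbf b}|}4,\qquad
\sum_{k\in\{1,\dots,Q\}^d}\Big(\int_{R_{\mathbf b}}h\vartheta_k\Big)^2\leq a^2|R_{\mathbf b}|\int_{R_{\mathbf b}}h^2 .
\]
\item[(c)] Let $V\subset L^2$ be a subspace of dimension at most $Q^d/8$, and let $\omega$ be uniformly distributed. Then $\dist_{L^2}(\theta_\omega,V)\leq a\sqrt{c_R}/4$ with probability at most $e^{-B/(128d)}$.
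\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\|\Psi_\omega-|x|^2\|_{C^\alpha}\lesssim QB^\alpha/N=1/C_0$. So for large $C_0$, the function $\chi(\Psi_\omega)$ is supported in $\{d\sigma^2/8\leq|x|^2\leq7d\sigma^2\}$, the gradient of $\Psi_\omega$ is bounded away from zero on this set, and $\chi(\Psi_\omega)=1$ on $[\sigma,2\sigma]^d$.

For a small constant $\lambda>0$, the function $\lambda\Psi_\omega$ is a sum of univariate functions with $C^\alpha(I)$-norm at most one. The function $F(t)=a\chi(t/\lambda)\cos(Nt/\lambda)$ has $C^\alpha$-norm at most a multiple of $aN^\alpha=c_0$. So $\theta_\omega\in\A^\alpha$ for small $c_0$.

The operator $(\mathrm iN)^{-1}|\nabla\Psi_\omega|^{-2}\nabla\Psi_\omega\cdot\nabla$ fixes $e^{\mathrm iN\Psi_\omega}$. Integrating by parts $\kappa$ times with it uses $\kappa+1\leq\alpha$ derivatives of $\Psi_\omega$, and gives $|\langle\theta_\omega,h\rangle|\lesssim aN^{-\kappa}\|h\|_{H^\kappa}$.

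(b) On $R_{\mathbf b}$ we have $\theta_\omega(x)=a\cos(N|x|^2+2\pi k\cdot x/l)$. The $x_1$-derivative of the phase is increasing and is at least $2N\sigma$. By van der Corput's lemma, the average of the squared cosine over $R_{\mathbf b}$ is $1/2+O(1/(Nl))=1/2+O(1/C_0)$. This gives the first bound. The second is Bessel's inequality for the function $he^{\mathrm iN|x|^2}$ and the orthogonal system $e^{2\pi\mathrm ik\cdot x/l}$.

(c) Let $T_{\mathbf b}$ be the squared distance in $L^2(R_{\mathbf b})$ from $\theta_\omega$ to the restriction of $V$. Then $\dist_{L^2}(\theta_\omega,V)^2\geq T:=\sum_{\mathbf b}T_{\mathbf b}$. Applying (b) to an orthonormal basis of the restriction of $V$ gives $ET_{\mathbf b}\geq a^2|R_{\mathbf b}|(1/4-1/8)$. Hence $ET\geq a^2c_R/8$.

Each of the $dB$ independent variables $\omega_{ib}$ affects $B^{d-1}$ of the terms $T_{\mathbf b}$, and each term lies in $[0,a^2c_RB^{-d}]$. So changing one variable changes $T$ by at most $a^2c_R/B$. The bounded differences inequality now gives $\Pr(T\leq a^2c_R/16)\leq e^{-B/(128d)}$.
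\end{proof}

\subsection{Proof of Theorem \ref{thm:bounded}}

We use two standard facts about a centred Gaussian measure $\Gamma$ and a closed, symmetric, convex set $\B$; see \cite[Sections 2.4 and 2.6]{GiNi}. Anderson's inequality states that $\Gamma(\theta+\B)\leq\Gamma(\B)$ for all $\theta$. The Cameron--Martin inequality states that $\Gamma(h+\B)\geq e^{-\|h\|_{\mathbb H}^2/2}\Gamma(\B)$ for all $h$ in the reproducing kernel Hilbert space $\mathbb H$.

The following lemma takes the place of the linearity of the posterior mean in \cite{GRS}.

\begin{lemma}\label{lem:subspace}
Let $\Gamma$ be a centred Gaussian prior, let $r,M,H>0$, and let $\B=\{\theta:\|\theta\|_2\leq r,\ \|\theta\|_\infty\leq M\}$. There is a subspace $V$ of dimension at most $2H$ such that
\[
\Gamma(\theta+\B)\leq e^{-H}\Gamma(7\B)\qquad\text{whenever }\dist_{L^2}(\theta,V)\geq7r .
\]
\end{lemma}

\begin{proof}
Let $\Sigma$ be the covariance operator of $\Gamma$ on $L^2$. Let $V_0\subset\mathbb H$ be the span of its eigenfunctions with eigenvalue at least $18r^2/H$. This space is finite-dimensional.

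Suppose first that $\dim V_0>2H$. Take a maximal subset of $V_0\cap6\B$ whose points are more than $2$ apart in the norm with unit ball $\B$. By comparison of volumes in $V_0$, it has at least $3^{\dim V_0}$ points. Each such point $z$ has $\|z\|_2\leq6r$, and hence $\|z\|_{\mathbb H}^2\leq2H$. The sets $z+\B$ are disjoint subsets of $7\B$. Therefore, for every $\theta$,
\[
\Gamma(7\B)\geq3^{2H}e^{-H}\Gamma(\B)\geq e^H\Gamma(\theta+\B),
\]
and we may take $V=\{0\}$.

Otherwise take $V=V_0$. If $\dist_{L^2}(\theta,V)\geq7r$, there is a unit vector $v\perp V$ with $\langle\theta,v\rangle\geq7r$. Then $\langle\Sigma v,v\rangle\leq18r^2/H$, and $\langle\cdot,v\rangle\geq6r$ on $\theta+\B$. For $t>0$, the Cameron--Martin formula and Anderson's inequality give
\begin{align*}
\Gamma(\theta+\B)&\leq e^{-6rt}\int_{\theta+\B}e^{t\langle z,v\rangle}\ud\Gamma(z)\\
&=e^{-6rt+t^2\langle\Sigma v,v\rangle/2}\,\Gamma(\theta-t\Sigma v+\B)\leq e^{-6rt+9r^2t^2/H}\,\Gamma(\B).
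\end{align*}
The choice $t=H/(3r)$ completes the proof.
\end{proof}

Now let $\Pi$ be a mixture of $\Gamma_1,\dots,\Gamma_m$. Note that $\alpha\geq\kappa+1$, since $\mu\leq1$. Use the family of Lemma \ref{lem:family} with
\[
Q=\big\lceil C_2n^{\frac1{2\alpha+2\kappa+d}}\big\rceil,\qquad B=\lceil128d\log(em)\rceil,
\]
where $C_2\geq1$ will be chosen last. Put
\[
H=Q^d/16,\qquad r=a\sqrt{c_R}/28\leq Q^{-\alpha},\qquad M=c\log n+1,
\]
and let $\B$ be as in Lemma \ref{lem:subspace}.

\emph{Step 1: choice of the truth.} Lemma \ref{lem:subspace} gives subspaces $V_1,\dots,V_m$ of dimension at most $Q^d/8$. By Lemma \ref{lem:family}(c) and a union bound, some $\theta^*=\theta_\omega$ is at distance more than $7r$ from all of them. Hence
\begin{equation}\label{eq:step1}
\Pi(\theta^*+\B)\leq e^{-H}\Pi(7\B).
\end{equation}

\emph{Step 2: passing to the weak norm.} The embedding $L^2\to(H^\kappa)^*$ is the adjoint of $H^\kappa\to L^2$. Its singular values and entropy numbers are therefore of order $j^{-\kappa/d}$; see \cite[Chapters 1 and 3]{ET}. Let $\eps=C_3Q^{-\alpha-\kappa}$. For a large constant $C_3$,
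\[
\log\mathcal N\big(7\B,\|\cdot\|_{(H^\kappa)^*},\eps\big)\leq C(r/\eps)^{d/\kappa}\leq CC_3^{-d/\kappa}Q^d\leq H/4 .
\]
Thus $7\B$ is covered by at most $e^{H/4}$ translates of the symmetric convex set
\[
\B'=14\B\cap\{\theta:\|\theta\|_{(H^\kappa)^*}\leq\eps\}.
\]
Applying Anderson's inequality to each $\Gamma_i$ gives
\begin{equation}\label{eq:step2}
\Pi(7\B)\leq e^{H/4}\Pi(\B').
\end{equation}

\emph{Step 3: the likelihood.} For $\theta\in\B'$, Condition \ref{cond:smooth} gives
\[
\dG(\theta,0)\leq L\eps+Le^{14LM}(14Q^{-\alpha})^{1+\mu}\lesssim Q^{-\alpha-\kappa}.
\]
The last bound holds when $14Lc\leq(\alpha\mu-\kappa)/(2\alpha+2\kappa+d)$, which we can arrange because $\alpha\mu>\kappa$. Condition \ref{cond:smooth} and Lemma \ref{lem:family}(a) give the same bound for $\dG(\theta^*,0)$. So $\dG(\theta,\theta^*)\leq C_4Q^{-\alpha-\kappa}$ on $\B'$, with $C_4$ independent of $C_2$.

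Define $\bar\eps$ by $n\bar\eps^2=H/4$. For large $C_2$ we have $C_4Q^{-\alpha-\kappa}\leq\bar\eps$. By \eqref{eq:step1} and \eqref{eq:step2},
\[
\Pi(\theta^*+\B)\leq e^{-3H/4}\,\Pi\big(\dG(\theta,\theta^*)\leq\bar\eps\big).
\]
Lemma \ref{lem:evidence} now yields $E_{\theta^*}\Pi(\theta^*+\B\mid D_n)\lesssim1/H$.

Finally, $r\simeq(\log em)^{-\alpha^2}n^{-\alpha/(2\alpha+2\kappa+d)}$ and $\|\theta^*\|_\infty\leq1$. After decreasing $c$ if necessary, the event in the theorem is contained in $\theta^*+\B$. \qed

\subsection{Proof of Theorem \ref{thm:f}}

Balls for the loss on $f_\theta$ are neither symmetric nor convex, because $\theta$ may be very negative on a small set. We replace them by an increasing sequence of sets which is stable under convex combinations. The only property of $\Gamma$ that we use is log-concavity \cite{Borell}: if $S,S',S''$ are Borel sets and $S''\supset(1-t)S+tS'$, then $\Gamma(S'')\geq\Gamma(S)^{1-t}\Gamma(S')^t$.

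Use the family of Lemma \ref{lem:family} with $B=1$ and $Q=\lceil C_2n^{1/(2\alpha+s)}\rceil$. It has $Q^d$ members, $a\simeq Q^{-\alpha}$, and there is a single cube $R$. Put $e_\omega=a^{-1}\theta_\omega\ind_R$. By Lemma \ref{lem:family}(b),
\begin{equation}\label{eq:bessel}
|e_\omega|\leq1,\qquad\langle\theta_\omega,e_\omega\rangle\geq c_Ra/4,\qquad\sum_\omega\langle h,e_\omega\rangle^2\leq\|h\|_2^2\quad\text{for all }h\in L^2 .
\end{equation}
With a small constant $c_1\leq1$, let
\[
H=\lfloor c_1Q^s\rfloor,\qquad r=c_Ra/32,\qquad\delta=r/H .
\]
Since $2s\leq d<\alpha$, we have $H^2a\to0$. So for large $n$ we have $a\leq1/2$ and $(H+10)a^2\leq\delta/2$.

For $j\geq1$, let $\cS_j$ be the set of $\theta\in C(\bar\dom)$ such that $\|(e^\theta-1)_+\|_2\leq3a$ and
\begin{equation}\label{eq:offset}
\|\theta\ind_{S^c}\|_2<3a\quad\text{for some Borel set $S$ with }|S|\leq ja^2 .
\end{equation}
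These are Borel sets, and they increase with $j$. By convexity, $(1-t)\cS_j+t\cS_1\subset\cS_{j+1}$ for $t\in[0,1]$, the exceptional set being the union of the two given ones.

Let $[\theta]=\max(-1,\min(\theta,1))$ and $c_\omega(\theta)=\langle[\theta],e_\omega\rangle$. Suppose that \eqref{eq:offset} holds with $j\leq H+1$. Since $|\theta-[\theta]|\leq\theta^2$,
\begin{equation}\label{eq:nearlinear}
\big|c_\omega(\theta)-\langle\theta\ind_{S^c},e_\omega\rangle\big|\leq|S|+9a^2\leq\delta/2 .
\end{equation}
Together with \eqref{eq:bessel}, this gives
\begin{equation}\label{eq:count}
\#\{\omega:|c_\omega(\theta)|\geq\delta\}\leq36a^2/\delta^2=C_3H^2\qquad\text{for all }\theta\in\cS_{H+1},
\end{equation}
where $C_3$ depends only on $c_R$.

\emph{Step 1: the target balls.} Let $\cU_\omega=\{\theta:\|e^\theta-e^{\theta_\omega}\|_2\leq r\}$, and take $\theta\in\cU_\omega$. Pointwise, $[\theta]$ lies between $\theta_\omega$ and $\theta$, so $|[\theta]-\theta_\omega|\leq3|e^\theta-e^{\theta_\omega}|$. Hence $\|[\theta]-\theta_\omega\|_2\leq3r$.

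The set $S=\{|\theta|>1\}$ therefore has volume at most $36r^2\leq a^2$, and $\|\theta\ind_{S^c}\|_2\leq a+3r<3a$. Also $\|e^\theta-1\|_2\leq r+2a\leq3a$. Using \eqref{eq:bessel}, we conclude that
\begin{equation}\label{eq:target}
\cU_\omega\subset\cS_1,\qquad c_\omega\geq c_Ra/4-3r\geq4r\ \text{ on }\cU_\omega .
\end{equation}

\emph{Step 2: one target ball has small mass.} We claim that, for some $\omega$,
\begin{equation}\label{eq:claim}
\Gamma(\cU_\omega)\leq e^{-H}\Gamma(\cS_{H+1}).
\end{equation}
Suppose not. Then $\Gamma(\cS_1)>e^{-H}\Gamma(\cS_{H+1})$. So there is $j\in\{1,\dots,H\}$ with $p:=\Gamma(\cS_j)>0$ and $\Gamma(\cS_{j+1})\leq ep$. Define
\[
\cS^-_\omega=\{\theta\in\cS_j:|c_\omega(\theta)|<\delta\},\qquad
\cS^+_\omega=\{\theta\in\cS_{j+1}:c_\omega(\theta)\geq\delta\}.
\]
By \eqref{eq:count}, $\sum_\omega\Gamma(\cS_j\setminus\cS_\omega^-)\leq C_3H^2p$. We have $H^2\leq c_1^2Q^d$. So for small $c_1$, at least $Q^d/2$ indices $\omega$ satisfy $\Gamma(\cS_\omega^-)\geq p/2$.

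Fix such an index and put $t=1/H$. Let $\theta\in\cS_\omega^-$, $\theta'\in\cU_\omega$ and $\theta''=(1-t)\theta+t\theta'$. Apply \eqref{eq:nearlinear} to all three functions, using the union of the exceptional sets of $\theta$ and $\theta'$. With \eqref{eq:target}, this gives
\[
c_\omega(\theta'')\geq(1-t)c_\omega(\theta)+tc_\omega(\theta')-\delta\geq-\delta+4\delta-\delta\geq\delta .
\]
Thus $(1-t)\cS^-_\omega+t\,\cU_\omega\subset\cS_\omega^+$. By log-concavity and the failure of \eqref{eq:claim},
\[
\Gamma(\cS_\omega^+)\geq(p/2)^{1-t}(e^{-H}p)^t\geq p/(2e).
\]
Summing over these indices and using \eqref{eq:count} again,
\[
\frac{Q^dp}{4e}\leq\sum_\omega\Gamma(\cS_\omega^+)\leq C_3H^2\,\Gamma(\cS_{j+1})\leq eC_3c_1^2Q^dp .
\]
This is a contradiction for small $c_1$, which proves \eqref{eq:claim}.

\emph{Step 3: the likelihood.} Let $\theta^*=\theta_\omega$ for an index satisfying \eqref{eq:claim}. If $\theta\in\cS_{H+1}$, then $|e^\theta-1|\leq h_1+\ind_S$, where $h_1=(e^\theta-1)_++|\theta|\ind_{S^c}$ has $\|h_1\|_2\leq6a$. By Lemma \ref{lem:smallset},
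\[
\dG(\theta,0)\lesssim a\big(1+(H+1)^{3/4}a^{2/d}\big)\lesssim a,
\]
because $3s/4\leq2\alpha/d$. This bound applies to $\theta^*\in\cS_1$ as well. So $\dG(\theta,\theta^*)\leq C_4a$ on $\cS_{H+1}$, with $C_4$ independent of $C_2$.

Define $\bar\eps$ by $n\bar\eps^2=H/2$. For large $C_2$ we have $C_4a\leq\bar\eps$. By \eqref{eq:claim} and Lemma \ref{lem:evidence}, $E_{\theta^*}\Gamma(\cU_\omega\mid D_n)\lesssim1/H$. The theorem follows, since $\cU_\omega=\{\|f_\theta-f_{\theta^*}\|_2\leq r\}$ and $r\simeq n^{-\alpha/(2\alpha+s)}$. \qed

\section{PDE Results}\label{app:pde}

\subsection{Basic Estimates for Darcy's Problem}

For $\theta\in C(\bar\dom)$, the function $u=\G(\theta)\in H^1_0$ is characterised by
\begin{equation}\label{eq:weak}
\int f_\theta\nabla u\cdot\nabla\psi=-\int g\psi\qquad\text{for all }\psi\in H^1_0 .
\end{equation}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
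\item[(a)] There are constants $U,C$ such that $-U\leq u\leq0$ and $\int f_\theta|\nabla u|^2\leq C$ for all $\theta\in C(\bar\dom)$.
\item[(b)] Let $\gamma>1$ and $K>0$. There is $C$ such that $\|\G(\theta)-\G(\theta')\|_\infty\leq C\|\theta-\theta'\|_\infty$ whenever $\theta\in B_{C^\gamma}(K)$, $\theta'\in C(\bar\dom)$ and $\|\theta-\theta'\|_\infty\leq1$.
\item[(c)] If $\Theta^*$ is bounded in $C^1$, then $\sup_{\theta^*\in\Theta^*}\int_\T\G(\theta^*)<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The sign follows from the weak maximum principle. The bound $U$ follows from \cite[Theorem 8.16]{GT}, whose constant involves only the lower ellipticity bound $K_{\min}$. The energy bound follows from \eqref{eq:weak} with $\psi=u$.

(b) The $C^1$ estimate of \cite[Theorem 8.33]{GT} bounds $\|\nabla u\|_\infty$ uniformly over $\theta\in B_{C^\gamma}(K)$. The difference $v=\G(\theta')-u\in H_0^1$ solves $\nabla\cdot(f_{\theta'}\nabla v)=\nabla\cdot((f_\theta-f_{\theta'})\nabla u)$. By \cite[Theorem 8.16]{GT}, $\|v\|_\infty\lesssim\|(f_\theta-f_{\theta'})\nabla u\|_\infty\lesssim\|\theta-\theta'\|_\infty$.

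(c) Fix a non-zero $\psi\in C_c^\infty(\T)$ with $\psi\geq0$, and let $u^*=\G(\theta^*)$. Then
\[
0<\int g\psi=\int u^*\,\nabla\cdot(f_{\theta^*}\nabla\psi)\leq C\int_\T|u^*|=-C\int_\T u^*,
\]
with $C$ uniform over $\Theta^*$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:switch}}\label{app:switch}

Fix $\theta$ and $z$. In this proof constants may depend on $\theta$, $z$ and the forms $\lambda_{ij}$, but not on $\delta$. Write $f=f_\theta$ and $u=\G(\theta)$, and let $f_\delta,u_\delta$ be the corresponding functions for $\theta+W_\delta z$. Elements of $H^1_0$ are extended by zero to $\R^d$.

\emph{Case 1: $z\in\mathcal R$.} There are $i$ and $c>0$ such that $\lambda_{ij}(z)\geq c$ for all $j$. The functions $\pi_j$ sum to one, so $f_\delta\gtrsim e^{c(\log\delta)^2}$ on $\dom\cap(\R\times P_i^1)$. Since $\dom$ is bounded, the Poincar\'e inequality along lines in the direction $x_1$ and Lemma \ref{lem:basic}(a) give
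\[
\int_{\R\times P_i^1}u_\delta^2\lesssim\int_{\R\times P_i^1}|\partial_1u_\delta|^2\lesssim e^{-c(\log\delta)^2}.
\]

Let $P'$ be a cell, and let $P''=P'\cap P_i^1$, so that $|P''|=\delta^{d-1}|P'|$. If $v\in H^1(P')$ has mean $\bar v$, then $|P''|\bar v^2\leq2\int_{P''}v^2+2\int_{P'}(v-\bar v)^2$. By the Poincar\'e inequality on $P'$,
\[
\int_{P'}v^2\lesssim\delta^{1-d}\Big(\int_{P''}v^2+\rho^2\int_{P'}|\nabla v|^2\Big).
\]
Apply this to $v=u_\delta(x_1,\cdot)$, integrate over $x_1$, and sum over the cells. We have $\|\nabla u_\delta\|_2\lesssim1$ and $\rho\simeq\delta^d$, so
\[
\|u_\delta\|_{L^2(\T)}^2\lesssim\delta^{1-d}\big(e^{-c(\log\delta)^2}+\delta^{2d}\big)\to0 .
\]

\emph{Case 2: $z\notin\mathcal R$.} For each $i$ choose $j(i)$ with $\lambda_{ij(i)}(z)\leq0$. Let $\mathcal I_i=\{t:t/w\in I_{j(i)}+\mathbb Z\}$ be the set of gaps in the fibres labelled $i$. By \eqref{eq:wire},
\begin{equation}\label{eq:gaps}
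(W_\delta z)(x)>0\quad\Longrightarrow\quad y\in P_i^2\text{ and }x_1\notin\mathcal I_i\text{ for some }i .
\end{equation}
We build test functions which are locally constant on this set. Let
\[
S_i(t)=\frac1{|I_{j(i)}|}\int_0^t\ind_{\mathcal I_i}.
\]
This function is increasing and fixes the multiples of $w$, so $|S_i(t)-t|\leq w$. Its Lipschitz constant does not depend on $\delta$. Let $\zeta_i:\R^{d-1}\to[0,1]$ be a Lipschitz function which equals one on $P_i^2$, vanishes outside $P_i^3$, and has $|\nabla\zeta_i|\lesssim1/w$.

Fix $\varphi\in C_c^\infty(\dom)$. For $y$ in a cube of $P_i^3$ with centre $y_0$, set
\[
\varphi_\delta(x)=\varphi(x)+\zeta_i(y)\big[\varphi(S_i(x_1),y_0)-\varphi(x)\big],
\]
and set $\varphi_\delta=\varphi$ elsewhere. The term in brackets is $O(w)$ and has bounded gradient. It vanishes outside an $O(w)$-neighbourhood of the support of $\varphi$. Hence $\varphi_\delta\in H^1_0$ for small $\delta$, and $\|\nabla\varphi_\delta\|_\infty\leq C(\varphi)$.

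By \eqref{eq:gaps}, $\nabla\varphi_\delta=0$ almost everywhere on $\{W_\delta z>0\}$. On the rest of $\dom$ we have $f_\delta\leq f$. So $f_\delta\nabla\varphi_\delta$ is bounded uniformly in $\delta$. Also $f_\delta=f$ and $\varphi_\delta=\varphi$ outside a set of volume $O(\delta^{d-1})$. It follows that
\[
\nabla\varphi_\delta\to\nabla\varphi\quad\text{and}\quad f_\delta\nabla\varphi_\delta\to f\nabla\varphi\qquad\text{in }L^2 .
\]

Now use \eqref{eq:weak} for both $u$ and $u_\delta$, with $\psi=u_\delta-\varphi_\delta$. This gives
\[
\int f_\delta|\nabla\psi|^2=\int(f\nabla u-f_\delta\nabla\varphi_\delta)\cdot\nabla\psi,
\]
and hence $K_{\min}\|\nabla(u_\delta-\varphi_\delta)\|_2\leq\|f\nabla u-f_\delta\nabla\varphi_\delta\|_2$. Therefore
\[
\limsup_{\delta\to0}\|\nabla(u_\delta-u)\|_2\leq\big(1+\|f\|_\infty/K_{\min}\big)\|\nabla(u-\varphi)\|_2 .
\]
Since $C_c^\infty(\dom)$ is dense in $H^1_0$, we conclude that $u_\delta\to u$ in $H^1_0$, and hence in $L^2$. \qed

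\subsection{Proof of Lemma \ref{lem:examples}}

Condition \ref{cond:bdd} follows from Lemma \ref{lem:basic}(a) in Darcy's problem, and from the maximum principle in the Schr\"odinger problem. For Condition \ref{cond:smooth}, write
\[
h=e^\theta-1,\qquad u=\G(\theta),\qquad u_0=\G(0),\qquad v=u-u_0\in H_0^1 .
\]
The function $u_0$ is smooth on $\bar\dom$.

In Darcy's problem put $f_0=K_{\min}+1$, so that $f_\theta=f_0+h$. Testing the two equations with $v$ gives $\int f_\theta|\nabla v|^2=-\int h\nabla u_0\cdot\nabla v$. Hence
\begin{equation}\label{eq:energy}
\|\nabla v\|_2\lesssim\|\sqrt{f_\theta}\,\nabla v\|_2\lesssim\|h\|_2 .
\end{equation}
Let $\phi\in H^2\cap H^1_0$ solve $\Delta\phi=v$, so that $\|\phi\|_{H^2}\lesssim\|v\|_2$. Testing the two equations with $\phi$ gives
\begin{equation}\label{eq:dual}
f_0\|v\|_2^2=\int h\,\nabla u_0\cdot\nabla\phi+\int h\,\nabla v\cdot\nabla\phi .
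\end{equation}
Set $\Xi=\nabla u_0\cdot\nabla\phi$ and $\Xi'=\nabla v\cdot\nabla\phi$.

In the Schr\"odinger problem we have $\frac12\Delta v-v=hu$. Let $\phi\in H^2\cap H_0^1$ solve $\frac12\Delta\phi-\phi=v$, so that again $\|\phi\|_{H^2}\lesssim\|v\|_2$. Then $\|v\|_2^2=\int hu\phi$. Since $|u|\leq U$, this shows that $\|v\|_2\lesssim\|h\|_2$. Set $\Xi=u_0\phi$ and $\Xi'=v\phi$.

In both problems,
\[
\|v\|_2^2\lesssim\Big|\int\theta\,\Xi\Big|+\int|h-\theta|\,|\Xi|+\int|h|\,|\Xi'| .
\]
Let $q=2/(1-\mu)$. The restriction on $\mu$ gives the embedding $H^\kappa\subset L^q$. Hence
\[
\|\Xi\|_q\lesssim\|\Xi\|_{H^\kappa}\lesssim\|v\|_2,\qquad\|\Xi'\|_{2/(2-\mu)}\lesssim\|h\|_2\|v\|_2 .
\]
With $M=\|\theta\|_\infty$, we have $|h|\leq e^M|\theta|$ and $|h-\theta|\leq e^M\theta^2$. Moreover,
\[
\|\theta^2\|_{2/(1+\mu)}\leq M^{1-\mu}\|\theta\|_2^{1+\mu},\qquad\|\theta\|_{2/\mu}\leq M^{1-\mu}\|\theta\|_2^\mu .
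\]
H\"older's inequality now gives $\|v\|_2\lesssim\|\theta\|_{(H^\kappa)^*}+e^{3M}\|\theta\|_2^{1+\mu}$, as required. \qed

\subsection{Bounded Changes on Small Sets}

\begin{lemma}\label{lem:smallset}
Consider Darcy's problem with $d\geq4$. Let $a>0$, $j\geq1$ and $\theta\in C(\bar\dom)$. Suppose that $|e^\theta-1|\leq h_1+\ind_S$, where $\|h_1\|_2\leq6a$ and $|S|\leq ja^2$. Then $\dG(\theta,0)\leq Ca(1+j^{3/4}a^{2/d})$, with $C$ independent of $a$, $j$ and $\theta$.
\end{lemma}

\begin{proof}
We keep the notation of the previous proof. The hypothesis gives $\|h\|_2\leq7a\sqrt j$. The first integral in \eqref{eq:dual} is at most a multiple of $a\|\nabla\phi\|_2+|S|^{3/4}\|\nabla\phi\|_4$.

For the second integral, note that $|h|\lesssim f_\theta$, so $|h|\lesssim\sqrt{f_\theta}\,|h|^{1/2}$. By H\"older's inequality and \eqref{eq:energy}, this integral is at most a multiple of
\[
\|\sqrt{f_\theta}\,\nabla v\|_2\,\|h\|_2^{1/2}\,\|\nabla\phi\|_4\lesssim(a\sqrt j)^{3/2}\|\nabla\phi\|_4 .
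\]

Define $p\geq2$ by $1/p=1/4+1/d$. The Sobolev embedding, the $W^{2,p}$ estimate for the Laplacian \cite[Chapter 9]{GT} and the bound $|v|\leq2U$ give
\[
\|\nabla\phi\|_4\lesssim\|v\|_p\lesssim\|v\|_2^{1/2+2/d}.
\]
Altogether,
\[
\|v\|_2^2\lesssim a\|v\|_2+(a\sqrt j)^{3/2}\|v\|_2^{1/2+2/d}.
\]
If $\|v\|_2\leq a$ there is nothing to prove. Otherwise, divide by $\|v\|_2$ and use $\|v\|_2^{2/d-1/2}\leq a^{2/d-1/2}$, which holds because $d\geq4$.
\end{proof}

\end{document}
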